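\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LW}{\textnormal{\textsc{Lw}}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}

\title{Efficiency of Proportional Mechanisms in Auto-Bidding\\ via a Single Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pure Nash equilibria of proportional mechanisms with $n\ge2$ auto-bidding agents who have concave non-decreasing valuations, budgets, and return-on-spend constraints. Nguyen Kim Thang (2026) bounded the price of anarchy for liquid welfare by $2$ under the standard payments, and by $1+\epsilon$ under a payment scheme with a parameter $\epsilon\ge\frac1{n-1}$. Those proofs combine a configuration linear program, its dual, and the Karush--Kuhn--Tucker conditions. We derive both bounds from one observation: by slightly raising its bids, an agent obtains at least a convex combination of its current bundle and any target bundle. The proof uses no duality, no multipliers and no derivatives of the valuations. It covers all hybrid agents in both mechanisms, and it gives the second bound at every pure equilibrium for every $\epsilon>0$. A short example shows that $1+\epsilon$ is tight for this payment scheme.
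\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser states a goal and some spending limits, and a software agent bids on its behalf in many auctions at once. A basic question is how much welfare is lost when these agents reach an equilibrium. For several common auctions the answer is a factor of $2$. Thang~\cite{Thang26} recently showed that proportional allocation, with suitable payments, brings the factor down to $1+\frac1{n-1}$ at pure equilibria of $n$ agents with concave valuations. This paper gives a short and elementary proof of that theorem.

\subsection{Model and Definitions}

We use the model of~\cite{Thang26}, without its continuity and differentiability assumptions on valuations. There are $n\ge2$ agents and $m$ divisible items. Agent $i$ has a concave, coordinatewise non-decreasing valuation $v_i:[0,1]^m\to\mathbb R_{\ge0}$ and a budget $W_i\ge0$. It places a bid $b_{ij}\ge0$ on each item $j$, receives a fraction $d_{ij}$ of that item, and pays $p_{ij}\ge0$. We write $d_i=(d_{i1},\dots,d_{im})$ for its bundle and $P_i=\sum_jp_{ij}$ for its total payment.

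\subparagraph{Agents' objectives and constraints.}
Agent $i$ has a parameter $\rho_i\in[0,1]$ and chooses its bids to maximize $v_i(d_i)-\rho_iP_i$ subject to
\[
P_i\le W_i\quad(\textsc{Budget})\qquad\text{and}\qquad P_i\le v_i(d_i)\quad(\textsc{RoS}).
\]
Such an agent is called \emph{hybrid}. The cases $\rho_i=0$ and $\rho_i=1$ are the valuation maximizer and the utility maximizer.

\subparagraph{Auction objective.}
The \emph{liquid welfare} of a bid profile $\bm b$ is $\LW(\bm b)=\sum_i\min\{W_i,v_i(d_i)\}$. The benchmark $\OPT$ is the supremum of $\sum_i\min\{W_i,v_i(o_i)\}$ over all \emph{allocations}, that is, over bundles $o_1,\dots,o_n\in[0,1]^m$ with $\sum_io_{ij}\le1$ for every $j$.

\subparagraph{Equilibrium concepts and the PoA.}
A profile is a \emph{pure Nash equilibrium} if every agent meets its two constraints, and no agent can strictly improve its objective by changing its own bids while still meeting them. The \emph{price of anarchy} (PoA) of a mechanism is the least $\gamma$ such that $\OPT\le\gamma\,\LW(\bm b)$ for every instance and every pure Nash equilibrium $\bm b$ of that instance. Whether a given instance has an equilibrium is a separate question, which we do not address.

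\subsection{State of the Art and Our Contributions}

The main theorem of~\cite{Thang26} (Theorem~2 there) states that the proportional mechanism with the payments~\eqref{eq:payment} below has PoA at most $1+\epsilon$ for hybrid agents, for every $\epsilon\ge\frac1{n-1}$. Its companion (Theorem~1 there) gives the bound $2$ for the standard payments, and is proved for a mix of valuation and utility maximizers.

To our knowledge, the original proof of the main theorem is the only one so far. It discretizes the allocations, writes a configuration linear program, and passes to the dual. It then applies the Karush--Kuhn--Tucker (KKT) conditions, with three families of multipliers, to each agent's problem. Finally it builds a dual solution from the gradients of the valuations, proves it feasible, and bounds its value. The companion theorem needs a second dual solution, defined and checked separately for each type of agent.

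We replace all of these steps by one deviation. Let $B_j$ be the total bid on item $j$ and let $x$ be any bundle. If agent $i$ adds $tx_jB_j$ to its bid on an item with $B_j>0$, then its share becomes
\[
\frac{d_{ij}+tx_j}{1+tx_j}\ \ge\ \frac{d_{ij}+tx_j}{1+t}.
\]
The right-hand side is a convex combination whose weights do not depend on $j$. The definition of concavity therefore bounds the gain in value directly, and it only remains to compare that gain with the extra payment. This is Lemma~\ref{lem:main}. For hybrid agents with concave non-decreasing valuations, we obtain the following bounds for pure equilibria.

\begin{enumerate}
\item The standard proportional mechanism has PoA at most $2$ (Theorem~\ref{thm:standard}).
\item With the payments~\eqref{eq:payment}, the PoA is at most $1+\epsilon$ for every $\epsilon>0$ (Theorem~\ref{thm:main}). An example with linear valuations shows that this is tight (Proposition~\ref{prop:tight}).
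\end{enumerate}

The whole proof of the main theorem consists of Lemma~\ref{lem:main} and the computation in Theorem~\ref{thm:main}, and it invokes no outside result. Avoiding the KKT conditions also removes their side conditions. We need no differentiable valuations and no constraint qualification. Nor do we divide by the total bid of an agent's opponents, which can be zero at an equilibrium.

\subsection{Further Related Works}

\subparagraph{Auto-bidding and PoA.}
Aggarwal, Badanidiyuru and Mehta~\cite{ABM19} proved a PoA bound of $2$ for auto-bidders in truthful auctions. Randomization gives better bounds for two agents~\cite{Mehta22,LMP23}; see~\cite{Survey24} for a survey. Bounding the optimum by equilibrium welfare plus revenue, and then revenue by welfare, is standard in this area (see~\cite{DLPST26} for a recent example), and our proof ends in the same way. The hypothesis of Lemma~\ref{lem:main} can be seen as a marginal form of the revenue covering of Hartline, Hoy and Taggart~\cite{HHT14}.

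\subparagraph{Proportional mechanisms in resource allocation.}
The standard mechanism is due to Kelly~\cite{Kelly97}, and Johari and Tsitsiklis~\cite{JT04} determined its PoA for social welfare. The payments~\eqref{eq:payment} were designed in~\cite{Thang26}, building on those of Maheswaran and Ba\c{s}ar~\cite{MB06}. For one item and utility maximizers with budgets, Caragiannis and Voudouris~\cite{CV21} bounded the liquid-welfare PoA in terms of payments and marginal prices, and obtained the tight bound $2$ for Kelly's mechanism. Like them, we set aside the agents whose value already reaches their budget.

The closest precedents for our deviation are due to Caragiannis and Voudouris~\cite{CV16} and Christodoulou, Sgouritsa and Tang~\cite{CST16}. There, an agent \emph{replaces} its bid by a multiple of its optimal share times its opponents' total bid. We instead \emph{add} a vanishing amount of this form to the equilibrium bid, which lets the agent keep both constraints. Vanishing deviations also underlie the local smoothness of Roughgarden and Schoppmann~\cite{RS15}. Inequality~\eqref{eq:agent} below is the counterpart of the per-agent dual constraint in~\cite{Thang26}, with the same item prices. Our contribution is its direct derivation.

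\section{Preliminaries}

\paragraph{Proportional mechanisms.}
Let $B_j=\sum_ib_{ij}$ and $B_{-i,j}=B_j-b_{ij}$. A \emph{proportional mechanism} sets $d_{ij}=b_{ij}/B_j$ when $B_j>0$. An item with $B_j=0$ may be divided arbitrarily or left unsold. The payment $p_{ij}$ depends only on the bids on item $j$. When the other bids are fixed, it is a non-decreasing differentiable function of $b_{ij}\in[0,\infty)$, and we denote its derivative (one-sided at $0$) by $p'_{ij}$. The \emph{revenue} of item $j$ is $R_j=\sum_ip_{ij}$.

\paragraph{The deviation.}
The following lemma contains all the equilibrium reasoning behind the upper bounds.

\begin{lemma}\label{lem:main}
Let $\bm b$ be a pure Nash equilibrium of a proportional mechanism, and let $\lambda\ge0$. If $B_j\,p'_{ij}\le\lambda R_j$ holds at $\bm b$ for all $i$ and $j$, then $\OPT\le(1+\lambda)\,\LW(\bm b)$.
\end{lemma}

\begin{proof}
We claim that for every agent $i$ and every bundle $x\in[0,1]^m$,
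\begin{equation}\label{eq:agent}
\min\{W_i,v_i(x)\}\ \le\ \min\{W_i,v_i(d_i)\}+\lambda\sum_jx_jR_j .
\end{equation}
Suppose not. Then the minimum on the right is less than $W_i$, so it equals $v_i(d_i)$. Hence
\begin{equation}\label{eq:slack}
P_i\le v_i(d_i)<W_i
\qquad\text{and}\qquad
v_i(x)-v_i(d_i)>\lambda\sum_jx_jR_j\ge\sum_jx_jB_j\,p'_{ij}.
\end{equation}
For $t>0$, let agent $i$ raise its bid on each item $j$ by $tx_jB_j+t^2$. If $B_j=0$, the term $t^2$ wins the whole item. If $B_j>0$, the new share is at least
\[
\frac{b_{ij}+tx_jB_j}{B_j+tx_jB_j}=\frac{d_{ij}+tx_j}{1+tx_j}\ge\frac{d_{ij}+tx_j}{1+t}.
\]
So the new bundle is coordinatewise at least $(d_i+tx)/(1+t)$. Since $v_i$ is non-decreasing and concave, the agent's value rises by at least
\[
\frac t{1+t}\bigl(v_i(x)-v_i(d_i)\bigr),
\qquad\text{while its payment rises by}\qquad
t\sum_jx_jB_j\,p'_{ij}+o(t).
\]
By~\eqref{eq:slack}, for small $t$ the rise in value strictly exceeds the rise in payment, which is non-negative. Thus \textsc{RoS} still holds, and the objective strictly improves because $\rho_i\le1$. For small $t$, \textsc{Budget} also holds, because $P_i<W_i$. This contradicts equilibrium and proves~\eqref{eq:agent}.

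Now take any allocation $(o_1,\dots,o_n)$ and sum~\eqref{eq:agent} over the agents, with $x=o_i$. As $\sum_io_{ij}\le1$,
\[
\sum_i\min\{W_i,v_i(o_i)\}\le\LW(\bm b)+\lambda\sum_jR_j=\LW(\bm b)+\lambda\sum_iP_i\le(1+\lambda)\,\LW(\bm b),
\]
where the last step uses the constraints $P_i\le\min\{W_i,v_i(d_i)\}$.
\end{proof}

\section{Efficiency of the Standard Proportional Mechanism}

In the standard mechanism each agent pays its bid: $p_{ij}=b_{ij}$.

\begin{theorem}\label{thm:standard}
For hybrid agents with concave non-decreasing valuations, every pure Nash equilibrium $\bm b$ of the standard proportional mechanism satisfies $\OPT\le2\,\LW(\bm b)$.
\end{theorem}

\begin{proof}
Here $p'_{ij}=1$ and $R_j=B_j$, so Lemma~\ref{lem:main} applies with $\lambda=1$.
\end{proof}

\section{The Mechanism with Asymptotically Full Efficiency}

Fix $\epsilon>0$, and put $k=(n-1)\epsilon$ and $g(u)=u^{k+1}$. The payment scheme of~\cite{Thang26} is
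\begin{equation}\label{eq:payment}
p_{ij}=B_{-i,j}\int_0^{b_{ij}}\frac{g(s+B_{-i,j})}{(s+B_{-i,j})^2}\,ds+\frac{g(B_{-i,j})}{k}
=\frac{B_{-i,j}\,B_j^{\,k}}{k}.
\end{equation}
The second equality holds because the integral equals $(B_j^{\,k}-B_{-i,j}^{\,k})/k$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\epsilon>0$. For hybrid agents with concave non-decreasing valuations, every pure Nash equilibrium $\bm b$ of the proportional mechanism with payments~\eqref{eq:payment} satisfies $\OPT\le(1+\epsilon)\,\LW(\bm b)$.
\end{theorem}

\begin{proof}
As a function of $b_{ij}$, the payment is identically zero if $B_{-i,j}=0$, and is smooth and increasing otherwise. Since $\sum_iB_{-i,j}=(n-1)B_j$, we have
\[
R_j=\frac{n-1}{k}\,B_j^{\,k+1}=\frac{B_j^{\,k+1}}{\epsilon},
\qquad\text{and so}\qquad
B_j\,p'_{ij}=B_{-i,j}\,B_j^{\,k}\le B_j^{\,k+1}=\epsilon R_j .
\]
Lemma~\ref{lem:main} applies with $\lambda=\epsilon$.
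\end{proof}

The choice $\epsilon=\frac1{n-1}$ gives the bound $1+\frac1{n-1}$, with the payment $p_{ij}=B_{-i,j}B_j$. The formula for $R_j$, rederived above, is Lemma~2 of~\cite{Thang26}.

\subparagraph{Discussion.}
Under~\eqref{eq:payment}, an agent who bids zero on item $j$ still pays $B_j^{\,k+1}/k$. Theorem~\ref{thm:main} is therefore consistent with the lower bound $2-1/n$ of~\cite{CV21}, whose model charges nothing for a zero bid. The next example, which is not needed for the theorem, shows that the short proof gives the best possible constant.

\begin{proposition}\label{prop:tight}
For all $n\ge2$, $\epsilon>0$ and $\rho_1,\dots,\rho_n\in[0,1]$, the PoA under the payments~\eqref{eq:payment} is exactly $1+\epsilon$, already for $n$ items and linear valuations.
\end{proposition}

\begin{proof}
Let $\pi_1=1$ and $\pi_2=\dots=\pi_n=\delta>0$. Define
\[
a_i=\frac1k\sum_{j\ne i}\pi_j,\qquad v_i(x)=a_ix_i+\sum_{j\ne i}\pi_jx_j,\qquad W_i=v_i(1,\dots,1).
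\]
Let agent $i$ bid $\pi_i^{1/(k+1)}$ on item $i$ and zero elsewhere. It wins item $i$, and its value and payment both equal $a_i$, so its constraints hold.

Suppose that agent $i$ deviates and obtains the bundle $x$. It pays nothing for item $i$. For $j\ne i$ it pays $\pi_j(1-x_j)^{-k}/k\ge\pi_j/k+\pi_jx_j$, with strict inequality if $x_j>0$. If some such $x_j$ is positive, its total payment exceeds $a_i+\sum_{j\ne i}\pi_jx_j\ge v_i(x)$, which violates \textsc{RoS}. Otherwise it pays $a_i$ for a value of at most $a_i$. So the profile is an equilibrium.

Its liquid welfare is $\sum_ia_i=(1+(n-1)\delta)/\epsilon$. Moving item $1$ to agent $2$ adds $1-a_1=1-\delta/\epsilon$. As $\delta\to0$, the ratio of the two welfares tends to $1+\epsilon$, which matches Theorem~\ref{thm:main}.
\end{proof}

\subsection{The modified mechanism}

Thang~\cite[Theorem~3]{Thang26} also considers a variant with a public parameter $W\ge1$. It turns each submitted bid $\tilde b_{ij}$ into $b_{ij}=\frac1{nW}\max\{\tilde b_{ij}-\frac1k,0\}$, and runs the mechanism above on $\bm b$. The submitted bids are assumed there to be at most $W$, but this bound is not a constraint in the agents' problems. We likewise leave the agents free to submit any non-negative bid.

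\begin{theorem}\label{thm:modified}
In the setting of Theorem~\ref{thm:main}, suppose that agents may submit any non-negative bids. Then every pure Nash equilibrium of the modified mechanism has liquid welfare at least $\OPT/(1+\epsilon)$.
\end{theorem}

\begin{proof}
The map $\tilde b_{ij}\mapsto b_{ij}$ is onto $[0,\infty)$, so every deviation from $\bm b$ is available in the modified mechanism. Hence $\bm b$ is an equilibrium of the unmodified mechanism with the same outcome, and Theorem~\ref{thm:main} applies.
\end{proof}

\subparagraph{Remark.}
Suppose instead that $W>1/k$ is enforced as a cap on bids. The bound still holds at equilibria in which all submitted bids are below $W$, because Lemma~\ref{lem:main} uses only arbitrarily small raises. It can fail when the cap binds. Take one item and valuation maximizers with budgets $M\ge n/k$, where $v_1(x)=Mx$ and $v_i(x)=nx/k$ for $i\ge2$. If all agents bid $W$, each receives $1/n$, pays at most $1/k$, and cannot obtain more. This is an equilibrium, and $\OPT/\LW\to n$ as $M\to\infty$.

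\section{Conclusion}

For concave non-decreasing valuations, both bounds of~\cite{Thang26} on pure equilibria follow from one small raise of the bids. The allocation rule and concavity control the gain in value. The payment rule enters only through the inequality $B_jp'_{ij}\le\lambda R_j$, which holds with $\lambda=1$ for the standard payments and with $\lambda=\epsilon$ for the payments~\eqref{eq:payment}. This inequality concerns a single item and involves no valuations, so it may be a convenient test when designing other payment rules.

\end{document}
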